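# On a Short Proof of the Limit of Explaining Black-box Temporal Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box explainer of a Temporal Graph Neural Network (TGNN) sees only how the output responds to perturbed inputs. Vu and Thai showed that such responses do not determine the model's internal dependencies, whether one perturbs nodes, edges, or both. Their proofs build three pairs of gated two-layer networks and work out a minimal Dynamic Bayesian Network (DBN) for each model. How much of this is needed? We obtain all three theorems from one pair of one-layer networks, without computing any minimal DBN. The two networks have equal outputs because two maxima commute, and their explanations already differ at the first time step. The argument needs no gates and no bound on the perturbations, and it works on every graph with an edge.

## 1 Introduction

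TGNNs combine message passing along a graph with a memory carried through time. When their weights and activations are hidden, a common way to explain a prediction is to alter node features or delete edges and watch the output. Vu and Thai (2022) proved three impossibility theorems for this approach, one for each class of perturbation. Each says that no algorithm can always recover the *Transparent Model*, a minimal DBN describing the messages that the nodes send.

Their method, the *Unidentifiable Proof*, exhibits two models with equal responses and different Transparent Models. The work lies in tracing both forward computations, and then in finding both DBNs and verifying that they are minimal. Can these two steps be avoided?

We replace the first step by the identity $\max_t\max_j=\max_j\max_t$. We replace the second by one question: at time 1, is what a node sends independent of what the other nodes send? This gives the following results.

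- One pair of models proves all three theorems, and shows that Node-and-Edge-perturbation cannot locate the temporal aggregation (Theorem 1).
- The same test recovers the two further conclusions that Vu and Thai draw from their examples. Node-perturbation cannot find the path carrying a prediction, and Edge-perturbation cannot find the nodes contributing to a maximum (Propositions 1 and 2).

Sect. 2 reviews earlier work and Sect. 3 fixes notation. Sects. 4 and 5 contain the whole proof of the three theorems. Sect. 6 treats paths and contributing nodes, and Sect. 7 discusses the scope of the argument.

## 2 Related Works

The closest work is Vu and Thai (2022), and we know of no shorter proof of its theorems. The statements, the two-model method and the running-maximum task are theirs. So are the idea of placing the memory at either end of a path and the gates used in Sect. 6. We use none of their lemmas. Table 1 compares the two proofs.

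**Table 1.** What is used to prove the three theorems.

| | Vu and Thai (2022) | Sects. 4 and 5 |
|---|---|---|
| Pairs of models | 3 | 1 |
| Graph layers | 2 | 1 |
| Hidden features per node | 6, 11 and 7 | 2 (4 in the form of Sect. 7) |
| Node-specific gates | yes | none |
| Minimal DBNs determined | 6 | none |
| Input graph | square, three-node line | any graph with an edge |

The mechanism behind our pair is familiar elsewhere. Moving memory across a circuit element without changing the circuit's behavior is the idea of retiming (Leiserson and Saxe 1991). Our models are small instances of the *graph-then-time* and *time-then-graph* designs of Gao and Ribeiro (2022), who show that the latter can simulate the former. The existence argument in Lemma 1 is standard; see Pearl (1988), and Lèbre (2007) for a version for DBNs. Méloux et al. (2025) and He et al. (2026) study the non-identifiability of mechanisms in other neural networks. Our contribution is only the shorter route to the theorems of Vu and Thai.

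## 3 Preliminaries

**Notation.** The input graph has adjacency matrix $A$ and no self-loops. We write $\bar A\le A$ if $\bar A$ arises from $A$ by deleting some edges, possibly none. The set $\mathcal N_i$ consists of the nodes with an edge into $i$ in $\bar A$. Node $i$ has a real input $X_i^t$ at each time $t=1,\dots,T$, and we put
$$x_i^t=\mathrm{ReLU}(X_i^t).$$
The input $\boldsymbol X$ is *bounded by $K$* if every $X_i^t\le K$. An empty maximum is $0$.

**Temporal Graph Neural Networks.** At time $t$, node $i$ starts from the hidden vector $[X_i^t,H_i^{t-1}]$, where $H_i^0=0$. Each graph layer computes messages $m_{ji}$ along the edges (MSG), aggregates them into $a_i$ (AGG), and updates the hidden vector (UPD). A readout then gives the temporal message $H_i^t$. The output $Y=\Phi(\boldsymbol X,\bar A)$ is read at the end, either from $H^T$ or from the final hidden vectors. This is the class of models used by Vu and Thai. All our constructions use the max aggregation $a_i=\max_{j\in\mathcal N_i}m_{ji}$.

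**The Class of Explainers.** An explainer is an arbitrary algorithm $g$ whose input is a set of responses. For Node-and-Edge-perturbation, this set is
$$\mathcal P_a(\Phi)=\{(\boldsymbol X,\bar A,\Phi(\boldsymbol X,\bar A)) : \boldsymbol X\text{ bounded by }K,\ \bar A\le A\}.$$
Node-perturbation receives the subset $\mathcal P_v$ in which $\bar A=A$. Edge-perturbation receives the subset $\mathcal P_e$ in which $\boldsymbol X$ is a given fixed input.

**Dynamic Bayesian Networks.** A DBN is a directed acyclic graph on variables $\mathcal V_i^t$. The variables with the same $t$ form a *slice*, and every edge either stays in a slice or leads to the next one. A distribution *factorizes* over the DBN if it equals the product of its conditional distributions
$$\prod_{i,t}P\big(\mathcal V_i^t\mid \mathrm{pa}(\mathcal V_i^t)\big),\tag{1}$$
where $\mathrm{pa}$ denotes the parents. This is the standard way to say that all independence claims of the graph hold (Pearl 1988). We ask the explainer only for the graph, which makes its task easier.

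## 4 Unidentifiable Proof from the First Slice

### 4.1 The Transparent Model

Following Vu and Thai, let $\mathcal V_i^t$ be the tuple of everything that node $i$ sends at time $t$. It consists of the node's messages to its neighbors, its temporal message $H_i^t$ and, when $t=T$, its output $Y_i$. A message on a deleted edge is recorded as $0$.

Independence claims refer to a distribution of inputs, which Vu and Thai leave implicit. An *input law* fixes some $\bar A\le A$ and draws the entries of $\boldsymbol X$ independently, each bounded by $K$. Thus all dependence between the variables is created by the model. The law is *nondegenerate* if $\bar A=A$ and no $x_i^1$ is almost surely constant. Fair coins with values $0$ and $K$ are an example.

Fix any family $\mathcal D$ of input laws that contains a nondegenerate one. The family of all input laws is allowed, and it covers every input in $\mathcal P_a$. A DBN is a *Transparent Model* of $\Phi$ if it is

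1. *consistent*: the distribution of $(\mathcal V_i^t)$ factorizes over it under every law in $\mathcal D$; and
2. *minimal*: no proper subset of its edges gives a consistent DBN.

We do not assume that it is unique. Sect. 7 shows that the impossibility also holds under other readings of consistency.

### 4.2 The Unidentifiable Proof

Call node $i$ *detached* in $\Phi$ if, under every law in $\mathcal D$, the variable $\mathcal V_i^1$ is independent of the tuple $(\mathcal V_j^1)_{j\ne i}$.

**Lemma 1.** *Let $\Phi$ be a TGNN.*

*(a) $\Phi$ has a Transparent Model.*

*(b) In any Transparent Model of $\Phi$, the variable $\mathcal V_i^1$ has no neighbor in the first slice if and only if $i$ is detached.*

*(c) Suppose that, for $\bar A=A$, the maximum of some nonempty set of the $x_k^1$ can be computed both from $\mathcal V_i^1$ and from $(\mathcal V_j^1)_{j\neq i}$. Then $i$ is not detached.*

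*Proof.* (a) For $t\ge2$, slice $t$ is a function of $H^{t-1}$, which is part of slice $t-1$, and of the fresh inputs $X^t$. So the slices form a Markov chain. Give $\mathcal V_i^t$ as parents the whole previous slice and all $\mathcal V_j^t$ with $j<i$. By the chain rule this DBN is consistent. Among the consistent DBNs, take one with the fewest edges.

(b) Integrating out the later slices in (1) leaves only the factors of the first slice. If $\mathcal V_i^1$ has no neighbor there, it appears only in the factor $P(\mathcal V_i^1)$, so $i$ is detached.

Conversely, let $i$ be detached. By independence, the factor of $\mathcal V_i^1$ is unchanged when its parents are dropped. Likewise, every other factor of the first slice is unchanged when $\mathcal V_i^1$ is dropped from its parents. Deleting the first-slice edges at $\mathcal V_i^1$ therefore preserves consistency. By minimality there are no such edges.

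(c) If $i$ were detached, the maximum would be independent of itself. Under a nondegenerate law in $\mathcal D$, it would then equal a constant $c$ almost surely. Each of its terms is at most $c$ and is not constant, so it is below $c$ with positive probability. By independence, all the terms are below $c$ together with positive probability, a contradiction. ∎

By (b), **two models have no Transparent Model in common if some node is detached in exactly one of them.**

## 5 Unidentifiable Proof for All Three Classes

**The Training Task.** Take any graph with at least one edge, and any $T\ge2$. Each node must report the largest positive input ever seen by a neighbor:
$$Y_i=\max\{x_j^t : j\in\mathcal N_i,\ 1\le t\le T\}.\tag{2}$$

**The Models.** Both models have one graph layer, with the same rules at every node. The receiver keeps the running maximum in $\Phi_1$, and the sender keeps it in $\Phi_2$:
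$$
\begin{array}{llll}
\Phi_1:& m_{ji}^t=x_j^t, & H_i^t=\max\{H_i^{t-1},a_i^t\}, & Y_i=H_i^T;\\[4pt]
\Phi_2:& m_{ji}^t=\max\{H_j^{t-1},x_j^t\},\quad & H_i^t=\max\{H_i^{t-1},x_i^t\},\quad & Y_i=a_i^T.
\end{array}
$$
In both, the updated hidden vector is $[a_i^t,H_i^t]$, and the readouts select a coordinate.

**Lemma 2.** *$\Phi_1(\boldsymbol X,\bar A)=\Phi_2(\boldsymbol X,\bar A)$ for every real input $\boldsymbol X$ and every $\bar A$.*

*Proof.* At node $i$, the model $\Phi_1$ outputs $\max_t\max_{j\in\mathcal N_i}x_j^t$, and $\Phi_2$ outputs $\max_{j\in\mathcal N_i}\max_t x_j^t$. Both equal (2). ∎

**The Transparent Models.** We look only at time 1. Since $T\ge2$, this slice contains no output.

**Lemma 3.** *A node $i$ with an incoming edge in $A$ is detached in $\Phi_2$ but not in $\Phi_1$.*

*Proof.* In $\Phi_2$, each $\mathcal V_k^1$ is a function of $X_k^1$ alone, and these inputs are independent. In $\Phi_1$ with $\bar A=A$, the value $H_i^1=\max_{j\in\mathcal N_i}x_j^1$ is part of $\mathcal V_i^1$. It is also the maximum of the messages $m_{ji}^1$, which other nodes send. So Lemma 1(c) applies. ∎

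**Unidentifiable Proof.** The three cases of the next statement are Theorems 1, 2 and 3 of Vu and Thai (2022).

**Theorem 1.** *Let $K>0$, and let $\mathcal P$ be one of $\mathcal P_v$, $\mathcal P_e$ and $\mathcal P_a$. For every algorithm $g$ there is a TGNN $\Phi\in\{\Phi_1,\Phi_2\}$ such that:*

1. *in the domain of DBNs, $\Phi$ has a Transparent Model on the inputs bounded by $K$;*
2. *$g(\mathcal P(\Phi))$ is not a Transparent Model of $\Phi$.*

*Proof.* Both models have a Transparent Model by Lemma 1(a). They have none in common, by Lemmas 3 and 1(b). By Lemma 2, $g$ receives the same set for both, so it returns the same answer. That answer is wrong for at least one of them. ∎

On a single edge $\{1,2\}$, the prediction $Y_1$ is accumulated over time by node 1 in $\Phi_1$ and by node 2 in $\Phi_2$. Hence the responses do not reveal which node performs the temporal aggregation.

## 6 Unidentifiable Proof for Paths and Contributing Nodes

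Theorem 1 is now proved. This section applies Lemma 1 to the other two tasks of Vu and Thai. Here any $T\ge1$ is allowed, so the case $T=1$ covers static GNNs.

**The Models.** We borrow their gate: $\mathrm{ReLU}(u-K)=0$ whenever $u\le K$. Thus a node-specific constant, equal to $0$ or $K$, can keep or erase any signal in $[0,K]$. We use it to choose which nodes are *read* and which are *muted*. Node 1 is never muted.

At time $t$, node $i$ starts with the value $r_i=x_i^t$ if it is read, and with $r_i=0$ otherwise. In each of two layers, a muted node sends $0$ and every other node sends its value. Each node then replaces $r_i$ by $\max\{r_i,a_i\}$. Finally,
$$H_1^t=\max\{H_1^{t-1},r_1\},\qquad H_i^t=0\quad(i\neq1),\qquad Y=H^T.$$
On inputs bounded by $K$, all these signals lie in $[0,K]$. Everything a muted node sends is zero, so a muted node is detached.

**Proposition 1 (paths).** *On the square $1-2-3-4-1$, read only node 3. Mute node 4 in $\Phi_1^v$ and node 2 in $\Phi_2^v$. The two models have the same $\mathcal P_v$ and no common Transparent Model.*

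*Proof.* After one layer, the values are $(0,x_3^t,x_3^t,x_3^t)$ in both models. In the second layer, $x_3^t$ reaches node 1 through node 2 in $\Phi_1^v$ and through node 4 in $\Phi_2^v$. So both output $Y_1=\max_t x_3^t$.

Node 2 is detached in $\Phi_2^v$. In $\Phi_1^v$, nodes 2 and 3 both send $x_3^1$, so node 2 is not detached by Lemma 1(c). ∎

**Proposition 2 (contributing nodes).** *On the line $1-2-3$, read nodes 2 and 3. Mute no node in $\Phi_1^e$, and mute node 3 in $\Phi_2^e$. For any fixed input with $X_3^t\le X_2^t\le K$ for all $t$, the two models have the same $\mathcal P_e$. They have no common Transparent Model.*

*Proof.* On such an input, node 2 has the value $x_2^t$ throughout step $t$, in both models and for every $\bar A$. So both output $Y_1=\max_t x_2^t$ if the edge from 2 to 1 is present, and $Y_1=0$ otherwise.

Node 3 is detached in $\Phi_2^e$. In $\Phi_1^e$, for $\bar A=A$ and any bounded input, nodes 2 and 3 both send $\max\{x_2^t,x_3^t\}$ in the second layer. So node 3 contributes to the maximum at node 1, and it is not detached by Lemma 1(c). ∎

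As in Theorem 1, every explainer of the respective class fails on one model of the pair.

## 7 Discussion and Conclusion

The three theorems follow from exchanging two maxima and testing independence at the first time step. We end with three questions about the scope of this argument.

**Does the result depend on our reading of consistency?** Two natural alternatives give the same conclusion. Take $T=2$ and the single edge $\{1,2\}$, and use a gate to replace $x_1^t$ by $0$ in both models of Sect. 5. Their responses still agree. Now $\mathcal V_1^1$ is identically zero in $\Phi_2$, whereas in $\Phi_1$ both $\mathcal V_1^1$ and $\mathcal V_2^1$ contain $m_{21}^1$.

- *Arbitrary distributions.* For $T=2$, the proofs of Lemma 1(a) and (b) use no property of the input law. So the conclusion of Theorem 1 holds for any joint law of bounded $\boldsymbol X$ and $\bar A$ under which $m_{21}^1$ is not almost surely constant. This includes correlated features. It also includes a fixed input with $X_2^1>0$ and a randomly deleted edge.
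- *No distribution.* One may instead call a DBN consistent if each $\mathcal V_i^t$ is a function of its parents, $X_i^t$ and $\bar A$. Then $\mathcal V_2^1\to\mathcal V_1^1\to\mathcal V_1^2\leftarrow\mathcal V_2^2$ is consistent for $\Phi_1$, and $\mathcal V_2^1\to\mathcal V_2^2\to\mathcal V_1^2$ is consistent for $\Phi_2$. So minimal DBNs exist. In every minimal DBN for $\Phi_1$, the variable $\mathcal V_1^1$ has a parent, because it varies with $X_2^1$. For $\Phi_2$ it has none, because it is constant.

**Can the models be built from ordinary layers?** Yes: MSG and UPD can each be one linear map followed by a ReLU. Let node $j$ send $[x_j^t,H_j^{t-1}]$, and let $[p,q]$ be the coordinatewise maximum received by node $i$. Write $X=X_i^t$ and $H=H_i^{t-1}$, and use the updates
$$\Phi_1:\ \mathrm{ReLU}[H,\ p-H,\ H,\ p-H],\qquad \Phi_2:\ \mathrm{ReLU}[H,\ X-H,\ q,\ p-q].$$
We have $H,q\ge0$ and $u+\mathrm{ReLU}(v-u)=\max\{u,v\}$. So the first two coordinates sum to $H_i^t$, and at time $T$ the last two sum to $Y_i$. The messages at time 1 gain only a zero coordinate, so Lemmas 2 and 3 are unaffected. In this form the two models differ only in the weights of UPD.

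**Would a stronger explainer help?** Lemma 2 holds for all features and all adjacency matrices, so unbounded perturbations and edge insertions reveal nothing more. A randomized explainer has the same output distribution on both models, so it succeeds with probability at most $1/2$ on one of them. The exchange of maxima does require $\mathcal N_i$ to be the same at all times. This supports the suggestion of Vu and Thai that explainers should perturb edges at individual time steps.
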